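# On the Optimal Error of Data-Driven Convolutional Approximations to Linear Dimensionality Reduction Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Haupt proposed approximating a linear dimensionality reduction (LDR) operator $A\in\mathbb R^{m\times n}$, on a given data set, by one learned convolution followed by subsampling and linear post-processing. We determine the worst-case error of this architecture for every data spectrum $\lambda_1\ge\dots\ge\lambda_n$, in both the Frobenius and spectral norms, up to absolute constants in the error and the number of samples. For $k\ge m$, we show that $O(k)$ samples give squared spectral error $O(\lambda_k+\frac1k\sum_{j=k+1}^{mk}\lambda_j)$ when $\|A\|_2\le 1$. The sharp bound for sampling without a convolution involves the entire tail of the spectrum, so the convolution removes the dependence on $n$. For $\lambda_j=j^{-\alpha}$ with $0<\alpha<1$, the optimal squared error for reconstructing the data from $m'$ samples is of order $(m')^{-\alpha^2}$, while no filter fixed in advance gives any decay uniformly in $n$.

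## I. Introduction

Linear dimensionality reduction operators, such as the one used in principal component analysis (PCA), are usually dense, and are costly to store and apply in high dimensions. A circular convolution takes only $O(n\log n)$ operations and can often be implemented in the sensor.

This motivated Jain and Haupt [1] to approximate LDR operators by subsampled convolutions. They proved that most operators admit no accurate approximation of this kind. They then added a post-processing matrix, required accuracy only on representative data, and found experimentally that the resulting model can imitate PCA. They gave no error bound for this model.

Subsampling and post-processing already form a well-studied method of approximation, with no convolution at all. We therefore ask: *how much does the learned convolution contribute?*

### A. Problem Statement and Our Contributions

Let the columns of $X\in\mathbb R^{n\times p}$ be the data, and let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $XX^T$. The model of [1] is $AX\approx PSCX$, where $C$ is a real $n\times n$ circulant matrix, $S$ keeps at most $m'$ coordinates, and $P$ is arbitrary. For a fixed spectrum and $\xi\in\{2,F\}$, define

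$$
\mathcal E_\xi(m,m')=\sup_{A,X}\ \inf_{P,S,C}\ \|AX-PSCX\|_\xi^2 .
$$

The supremum is over $A\in\mathbb R^{m\times n}$ with $\|A\|_2\le1$ and all $X$ with that spectrum. If $m'<1$, we take $PSC=0$. One sample gives zero error when $m=1$, so we consider $2\le m\le n$.

Our main contribution is a formula for $\mathcal E_2$ and $\mathcal E_F$, with no logarithmic losses and no stationarity or incoherence assumptions. It shows that $k$ samples of a learned convolution recover $r\le k$ features with an error governed by the first $rk$ eigenvalues only, up to constant factors. The upper bound comes from a randomized construction. The lower bound holds even when $A$ is the PCA operator of the data, as in the experiments of [1].

### B. Connections to Existing Work

Circulant operators have also been fitted to dictionaries [2] and to PCA matrices [3]. These works give design methods and experiments. We are not aware of an earlier minimax analysis of the model of [1]. Random convolutions preceded by random sign changes give Johnson–Lindenstrauss embeddings [4], but sign changes are not available in this model.

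The closest quantitative results concern $C=I$. Boutsidis, Drineas and Magdon-Ismail [5] showed that selecting $m'\ge2r$ rows loses a factor of order $n/m'$, in the worst case, against the squared spectral error of the best rank-$r$ approximation. Building on [6], Dolbeault, Krieg and Ullrich [7] proved that $O(k)$ samples achieve

$$
\|X-PSX\|_2^2\le\frac1k\sum_{j>k}\lambda_j , \tag{1}
$$

and that this is sharp in general. A constructive treatment appears in [8]. For nonsummable spectra, sampling can converge arbitrarily slowly [9]. We show that one convolution replaces the factor $n/m'$ by $\min\{r,n/m'\}$, truncates the sum in (1), and restores a polynomial rate for nonsummable power laws.

Several of our tools are borrowed. Lemma III.1 is a form of (1), which we prove by the barrier method of [10] in the randomized form of [11], [12]. Our filter uses a sum of shifted rows, like the optimizer behind the "Rubik's score" of [1]. Its analysis uses the Gaussian shift argument from Talagrand's proof of the dual Sudakov inequality [13]. Our lower bound uses Warren's method of counting sign patterns [14]. See [15] for related covering bounds for polynomial images.

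### C. Outline

Section II states the main result and two consequences. Section III describes the construction that attains it, and Section IV discusses its limitations. Proofs are collected in the Appendix.

### D. Preliminaries

Coordinates and frequencies are indexed by $\mathbb Z_n$. Let $(Rx)_t=x_{t+1}$, so that the circulant matrix with first row $c^T$ satisfies $(Cx)_t=c^TR^tx$. We write $\hat x=Fx$ for the unitary Fourier transform. For a set of frequencies $\Omega=-\Omega$, the orthogonal projection onto those frequencies is denoted $\Pi_\Omega$. It is a real circulant matrix of rank $|\Omega|$.

We write $\sigma_j(Z)$ for singular values, $Z^+$ for the pseudoinverse, and $X_r$ for a best rank-$r$ approximation of $X$. Vector norms are Euclidean, and $\lambda_j=0$ for $j>n$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise. Standard concentration inequalities and Dudley's entropy bound are used as in [16].

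## II. A Sharp Approximation Result for Post-Processed Partial Circulant Matrices

For integers $r,k\ge1$, define the *truncated tail*

$$
\tau_{r,k}=\lambda_k+\frac1k\sum_{j=k+1}^{rk}\lambda_j=\frac1k\sum_{j=1}^{rk}\min\{\lambda_j,\lambda_k\}. \tag{2}
$$

Put $\psi_{r,k}=\min\{\lambda_r,\tau_{r,k}\}$, and let

$$
\Psi_2(m,k)=\max_{r\le m}\psi_{r,k},\qquad \Psi_F(m,k)=\sum_{r=1}^m\psi_{r,k}.
$$

**Theorem II.1.** *There is an absolute constant $K$ such that, for every spectrum, all $2\le m\le n$, all $k\ge1$, and $\xi\in\{2,F\}$,*

$$
\mathcal E_\xi(m,Kk)\le K\,\Psi_\xi(m,k)
\qquad\text{and}\qquad
\mathcal E_\xi(m,k/K)\ge \frac1K\,\Psi_\xi(m,k).
$$

*The lower bound holds for an instance in which the rows of $A$ are $m$ leading orthonormal eigenvectors of $XX^T$.*

The two terms in $\psi_{r,k}$ represent a choice. Ignoring the $r$-th feature costs $\lambda_r$. Passing $r$ features through one filter costs about $\tau_{r,k}$ for each of them, because they interfere.

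The lower bound must cover every filter, however ill-conditioned, and every sampling pattern. Our tool is the following lemma. For positive integers $t,h,m'$ with $2h<n$, let $\Pi_{(h)}$ project onto the frequencies $\pm1,\dots,\pm h$. Let $\mathcal V_{t,h}$ be the set of all $t\times n$ matrices $PSC\Pi_{(h)}$ that use at most $m'$ samples.

**Lemma II.1.** *Let $d=3h+2tm'$ and $0<\epsilon\le1$. In the Frobenius norm, the unit-norm elements of $\mathcal V_{t,h}$ have an $\epsilon$-net of size at most $(3300/\epsilon)^{1.1d}$.*

Taking $m=n$ in Theorem II.1 gives a direct comparison with [5].

**Corollary II.1.** *There is an absolute constant $K'$ such that, for $r\ge2$, $m'\ge K'r$ and $n\ge K'm'$,*

$$
\sup_{\operatorname{rank}X>r}\ \inf_{P,S,C}\ \frac{\|X-PSCX\|_2^2}{\|X-X_r\|_2^2}\asymp\min\Big\{r,\frac n{m'}\Big\}.
$$

For slowly decaying spectra, the convolution changes the rate of convergence.

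**Corollary II.2.** *Let $\lambda_j=j^{-\alpha}$ for $j\le n$, where $0<\alpha<1$. For sufficiently large $m'$, all $n\ge(m')^2$, and all $2\le m\le n$,*

$$
\mathcal E_F(m,m')\asymp\min\Big\{1,\frac{m}{(m')^{\alpha}}\Big\}\sum_{j\le m}\lambda_j,
\qquad
\mathcal E_2(m,m')\asymp\min\Big\{\frac{m^{1-\alpha}}{(m')^{\alpha}},\ (m')^{-\alpha^2}\Big\},
$$

*with constants depending only on $\alpha$. If instead $C$ is fixed before $A$ and $X$, then for each $m'$ both worst-case errors are at least $1/4$ once $n$ is large enough.*

For reconstruction of the full data, the squared spectral error therefore decays with exponent $\alpha$ for unrestricted linear measurements, $\alpha^2$ for a learned convolution, and $0$ for a fixed one.

## III. A "Data-Driven" Construction That Attains the Bound

Our filter has two parts. The first effectively measures $O(k)$ Fourier coefficients of the input, chosen by the following lemma.

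**Lemma III.1.** *For $Z\in\mathbb C^{n\times p}$ and $\mu>0$, there is a set $J$ of at most $4\sum_j\sigma_j^2(Z)/(\sigma_j^2(Z)+\mu)$ indices such that $\|Zz\|^2\le\mu\|z\|^2$ whenever $Zz$ vanishes on $J$.*

The second part superposes shifted random combinations of the rows of a matrix $B\in\mathbb R^{m\times n}$. Let $q=160000k$. Independently draw uniform $f_1,\dots,f_q\in\mathbb Z_n$ and $g_1,\dots,g_q\sim\mathcal N(0,I_m)$. Let $C_0$ be the circulant matrix with first row $c^T$, where $c=\sum_lR^{f_l}B^Tg_l$. Then

$$
(C_0x)_{f_j}=g_j^TBx+\sum_{l\ne j}g_l^TBR^{f_j-f_l}x. \tag{3}
$$

Each sample is a Gaussian measurement of $Bx$ plus interference. The next lemma controls the interference uniformly, using only second-moment information.

**Lemma III.2.** *Let $\operatorname{rank}B\le k$, $Y\in\mathbb R^{n\times p}$ and $\tau>0$, and let $\mathcal U\subseteq\mathbb R^n$ be a subspace of dimension at most $16k$. Suppose that*

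$$
\Theta=\frac1n\sum_{t\in\mathbb Z_n}(BR^tY)^T(BR^tY)
$$

*satisfies $\|\Theta\|_2\le\tau/k$ and $\operatorname{tr}\Theta\le2\tau$. Then the following holds with probability at least $1/3$. For every $z$ such that $C_0Yz$ agrees with an element of $\mathcal U$ at $f_1,\dots,f_q$,*

$$
\|BYz\|\le5000\sqrt\tau\,\|z\|.
$$

The two parts are combined in Algorithm 1.

> **Algorithm 1: Data-driven filter design**
>
> **Inputs:** $A$, $X$, integers $r\le k$ with $\tau=\tau_{r,k}>0$, and a gain $\beta>0$.
>
> 1. Let $\ell_\omega$ be the squared norm of column $\omega$ of $AF^*$. Set $W=F^*\operatorname{diag}\big(\min\{\ell_\omega,1/k\}^{1/2}\big)F$ and $B=A\Pi_{\mathcal L}$, where $\mathcal L=\{\omega:\ell_\omega\le1/k\}$.
> 2. Apply Lemma III.1 to $FWX$ with $\mu=\tau/k$. Set $\Omega=J\cup(-J)$ and $\mathcal U=\operatorname{range}\Pi_\Omega$.
> 3. Draw $C_0$ as above, and set $C=C_0+\beta\Pi_\Omega$.
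> 4. Let $S$ keep $f_1,\dots,f_q$, together with $|\Omega|$ coordinates whose values determine an element of $\mathcal U$.
>
> **Output:** $C$, $S$, and $P=AX(SCX)^+$.

**Theorem III.1.** *Let $\|A\|_2\le1$ and $\operatorname{rank}A\le r\le k$. For every $X$ there are $S$ and $C$, using at most $160016k$ samples, such that $P=AX(SCX)^+$ satisfies*

$$
\|AX-PSCX\|_2\le5002\sqrt{\tau_{r,k}}.
$$

*If $\tau_{r,k}>0$, then with probability at least $1/3$, Algorithm 1 achieves this for all sufficiently large $\beta$.*

## IV. Discussion and Conclusions

In the worst case over the orientation of the data, the learned convolution in the model of [1] truncates the tail in (1) at the product of the number of features and the number of samples. The gain is large when most of the tail lies beyond that index, as it does for a low-dimensional signal in weak, very high-dimensional noise. For white data, Theorem II.1 shows that the worst-case relative error stays bounded below until $m'$ is of order $n$.

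Our constants are large and unoptimized, so the results do not describe the case in which $m'$ is close to $m$ at the level of constant factors. The model also has no noise after the convolution, and our construction uses this by taking $\beta$ large. It remains open to determine the optimal error when the condition number of $C$ is bounded.

## Appendix

### A. Proof of Lemma II.1

Record the Fourier coefficients of each row at frequencies $1,\dots,h$, multiplied by $\sqrt2$. This real-linear isometry sends an element of $\mathcal V_{t,h}$ to an array

$$
\big(\delta_\omega u_i(\omega)\big)_{i\le t,\ \omega\le h},\qquad u_i(\omega)=\sum_{j=1}^{m'}P_{ij}\eta_j^\omega,
$$

where $\delta\in\mathbb C^h$ and $\eta_j=e^{\mathrm i\varphi_j}$. We first show that these arrays lie in the closure of the image of one cubic map in $d$ real variables.

By perturbing the $\varphi_j$, we may assume $\eta_j^h\ne1$. For $a=1,\dots,h$, let $\theta_a=2\pi a/h$ and $z_a=e^{\mathrm i\theta_a}$. Summing geometric series gives

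$$
\sum_{\omega=1}^hu_i(\omega)z_a^{-\omega}
=\sum_jP_{ij}\frac{\eta_j(1-\eta_j^h)}{z_a-\eta_j}
=\frac{p_i(z_a)}{\prod_j(z_a-\eta_j)},
$$

where $p_i$ is a complex polynomial of degree less than $m'$. Now

$$
z_a-\eta_j=2\mathrm i\,e^{\mathrm i(\theta_a+\varphi_j)/2}\sin\frac{\theta_a-\varphi_j}2 .
$$

After a constant is absorbed into $p_i$, the quotient thus has the form $\rho_ae^{-\mathrm im'\theta_a/2}p_i(z_a)$ with $\rho_a$ real. Fourier inversion yields

$$
\delta_\omega u_i(\omega)=\frac{\delta_\omega}{h}\sum_{a=1}^h z_a^\omega\,\rho_a\,e^{-\mathrm im'\theta_a/2}\,p_i(z_a).
$$

This is cubic in $\delta$, $\rho$ and the coefficients of the $p_i$, which comprise $2h+h+2tm'=d$ real variables.

We use Warren's theorem [14]: *for $L\ge d$, any $L$ real polynomials of degree at most $\Delta$ in $d$ variables take at most $(4e\Delta L/d)^d$ sign patterns in $\{-1,1\}^L$.*

Suppose that $N$ unit-norm elements of $\mathcal V_{t,h}$ have pairwise distances greater than $\epsilon$. After a small perturbation, they are normalized values of the cubic map. Put $x=(\log N)/d$. We may assume $x\ge1$.

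A random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. By a union bound, some $L=\lceil2\pi xd/\epsilon\rceil$ linear functionals assign distinct patterns in $\{-1,1\}^L$ to all $N$ elements. Since $d\le L\le8xd/\epsilon$, Warren's theorem with $\Delta=3$ gives

$$
e^x\le300x/\epsilon\le3300\,e^{x/11}/\epsilon .
$$

Hence $N\le(3300/\epsilon)^{1.1d}$. A maximal separated set is the required net. ∎

### B. Proof of Theorem II.1

By (2), $\tau_{r,k}$ is nondecreasing in $r$, the ratio $\tau_{r,k}/r$ is nonincreasing, and $\tau_{1,k}=\lambda_k$. Fix $r$ to be the largest integer with $r\le s:=\min\{m,k\}$ and $\tau_{r,k}\le\lambda_r$. Write $\tau=\tau_{r,k}$.

For $j\le r$, we have $\psi_{j,k}=\tau_{j,k}\in[j\tau/r,\tau]$. For $r<j\le m$, we have $\psi_{j,k}=\lambda_j\le\tau_{r+1,k}\le2\tau$. Therefore

$$
\tau\le\Psi_2\le2\tau,\qquad
\frac{r\tau}2+\sum_{j=r+1}^m\lambda_j\le\Psi_F\le2\sum_{j=1}^m\min\{\lambda_j,\tau\}. \tag{4}
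$$

**Upper bound.** Let $\Pi$ project onto $r$ leading left singular vectors of $AX$. Apply Theorem III.1, which is proved independently below, to $\Pi A$. The error for $A$ is

$$
(\Pi A-PSC)X+(I-\Pi)AX .
$$

These terms have orthogonal ranges, since $\Pi P=P$. The first has rank at most $r$ and squared spectral norm $O(\tau)$. The nonzero squared singular values of the second are among $\sigma_j^2(AX)\le\lambda_j$, $r<j\le m$. Both upper bounds follow from (4) and the bounds preceding it.

**Lower bound.** We always take

$$
X=[v_1\ \cdots\ v_n]\operatorname{diag}(\lambda_j^{1/2}),\qquad A=[v_1\ \cdots\ v_m]^T
$$

for a suitable orthonormal basis. If $k>n$, then $\Psi_\xi=0$. If $k<K$, no samples are allowed and the claim is immediate. We may thus assume $K\le k\le n$ and put $m'=\lfloor k/K\rfloor$, with $K$ large.

Write $E=(A-PSC)X$. Since $PSC$ has rank at most $k$, the Eckart–Young theorem gives $\|E\|_F^2\ge\sum_{k<j\le m}\lambda_j$. By (4), it suffices to find a basis for which every $P,S,C$ satisfies

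$$
\|E\|_2^2\gtrsim\tau,\qquad \|E\|_F^2\gtrsim\sum_{j\le s}\min\{\lambda_j,\tau\}. \tag{5}
$$

Let $K_0\ge4$ be an absolute constant, to be fixed in Case 2.

*Case 1: $\tau\le K_0\lambda_k$.* Put $h=\lfloor(k-1)/2\rfloor$. Choose $v_1,\dots,v_{2h}$ to be a uniformly random orthonormal basis of $\operatorname{range}\Pi_{(h)}$, and complete it arbitrarily. Then $XX^T\succeq\lambda_k\Pi_{(h)}$.

Let $Z_i=[v_{2i-1}\ v_{2i}]^T$ for $i\le h$. If $Z_i$ is within Frobenius distance $\epsilon\le1$ of an element of $\mathcal V_{2,h}$, then it is within $4\epsilon$ of $\sqrt2\,y$ for some point $y$ of the net in Lemma II.1. Since $K$ is large, $3h+4m'\le3.2h$, so the net has at most $(3300/\epsilon)^{3.52h}$ points.

A uniform unit vector in $\mathbb R^j$ falls in a given ball of radius $4\epsilon$ with probability at most $(K_2\epsilon)^{j-1}$, for an absolute $K_2$. Apply this to $v_{2i-1}$ and then, conditionally, to $v_{2i}$. The probability that $Z_i$ is within $\epsilon$ of $\mathcal V_{2,h}$ is at most

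$$
(3300/\epsilon)^{3.52h}(K_2\epsilon)^{4h-3}.
$$

For $h\ge10$ we have $4h-3\ge3.7h$, so this is at most $e^{-h}$ for a small absolute $\epsilon$. As $he^{-h}<1$, some basis avoids all $h$ events.

For this basis, each of the first $\min\{\lfloor m/2\rfloor,h\}\ge s/3$ pairs of rows of $E$ has squared Frobenius norm at least $\epsilon^2\lambda_k$. This proves (5).

*Case 2: $\tau>K_0\lambda_k$.* Here $r>K_0$, because $\tau\le r\lambda_k$. We will make the tail of the data dominate a stationary noise, and draw the leading eigenvectors from that same noise.

Put $h=\lfloor(\min\{n,rk\}-k)/2\rfloor$. Let $D$ be the symmetric circulant matrix with eigenvalue $\lambda_{k+2\omega}^{1/2}$ at frequencies $\pm\omega$, for $1\le\omega\le h$, and zero elsewhere. The $j$-th largest eigenvalue of $D^2$ is at most $\lambda_{k+j}$. Moreover,

$$
\|D\|_2^2\le\lambda_k,\qquad
\|D\|_F^2\ge\sum_{j=k+2}^{rk}\lambda_j\ge k(\tau-\lambda_k)-\lambda_k\ge k\tau/2. \tag{6}
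$$

Let $G$ be an $n\times s$ standard Gaussian matrix, and let $G_t$ consist of its first $t$ columns. Let $\mathcal T$ be the set of powers of two in $(r/2,s]$. For $t\in\mathcal T$, we have $3h+2tm'\le5tk$. Lemma II.1, Dudley's bound and Gaussian concentration give an absolute $K_1$, independent of $K_0$, such that

$$
\operatorname{tr}(ZG_t)\le K_1\sqrt{tk}\,\|Z\|_F\quad\text{for all }Z\in\mathcal V_{t,h}, \tag{7}
$$

except with probability $e^{-tk}$. These exceptional probabilities sum to less than $1/4$.

For a fixed unit vector $u$, Bernstein's inequality and (6) show that $\|DGu\|^2$ is within a quarter of its mean $\|D\|_F^2$, except with probability $2e^{-c_0K_0k}$ for an absolute $c_0>0$. Take a union bound over a $1/4$-net of size $9^s\le 9^k$. For large $K_0$, with probability at least $1/2$,

$$
G^TD^2G\succeq\tfrac12\|D\|_F^2\,I\succeq\tfrac14k\tau I. \tag{8}
$$

Fix such a $K_0\ge256K_1^2$, and fix $G$ satisfying (8) and all the inequalities (7).

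Gram–Schmidt gives an orthonormal system $V=[v_1\ \cdots\ v_s]=DGU$, where $U$ is upper triangular and $\|U\|_2\le2/\sqrt{k\tau}$. Complete it with eigenvectors of the compression of $D^2$ to $(\operatorname{range}V)^\perp$, in decreasing order of eigenvalue. By interlacing, the $j$-th of these eigenvalues is at most $\lambda_{k+j}\le\lambda_{s+j}$. With $Q=VV^T$, we obtain

$$
D^2\preceq2QD^2Q+2(I-Q)D^2(I-Q)\preceq2XX^T. \tag{9}
$$

Now fix $P,S,C$ and $t\in\mathcal T$, and let $J=\{t/2+1,\dots,t\}$. Write $V_J$ for the corresponding columns of $V$, and $B_J$ and $E_J$ for the corresponding rows of $PSC$ and $E$.

If $\operatorname{tr}(B_JV_J)\le t/4$, then $XX^T\succeq\lambda_tV_JV_J^T$ gives

$$
\|E_J\|_F^2\ge\lambda_t\|I-B_JV_J\|_F^2\ge t\lambda_t/8 .
$$

Otherwise, triangularity gives $V_J=DG_tU'$ for a $t\times(t/2)$ submatrix $U'$ of $U$. Since $CD=CD\Pi_{(h)}$ is circulant, $U'B_JD\in\mathcal V_{t,h}$. By (7),

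$$
\frac t4<\operatorname{tr}(U'B_JDG_t)\le K_1\sqrt{tk}\cdot\frac2{\sqrt{k\tau}}\,\|B_JD\|_F .
$$

Thus $\|B_JD\|_F\ge\sqrt{t\tau}/(8K_1)$, whereas $\|V_J^TD\|_F\le\sqrt{t\lambda_k}\le\sqrt{t\tau}/(16K_1)$. By (9),

$$
\|E_J\|_F^2\ge\tfrac12\|(V_J^T-B_J)D\|_F^2\ge t\tau/(512K_1^2).
$$

In both cases, $\|E_J\|_F^2\gtrsim t\min\{\lambda_t,\tau\}$.

The smallest element $t_0$ of $\mathcal T$ is at most $r$, so $\lambda_{t_0}\ge\tau$. Its block has $t_0/2$ rows, and hence $\|E\|_2^2\gtrsim\tau$. Finally, the blocks are disjoint, and

$$
\sum_{j\le s}\min\{\lambda_j,\tau\}\le t_0\tau+\sum_{t\in\mathcal T}t\min\{\lambda_t,\tau\}\le2\sum_{t\in\mathcal T}t\min\{\lambda_t,\tau\}\lesssim\|E\|_F^2 .
$$

This proves (5). ∎

### C. Proofs of Corollaries II.1 and II.2

For Corollary II.1, take $m=n$. For the upper bound, let $A=I$ and $k=\lfloor m'/K\rfloor>r$. Then $\psi_{j,k}\le\lambda_{r+1}$ for $j>r$, and $\psi_{j,k}\le\tau_{r,k}\le\min\{r,n/k\}\lambda_{r+1}$ for $j\le r$.

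For the lower bound, let $k=\lceil Km'\rceil$. Set $\lambda_1=\dots=\lambda_r=r$ and $\lambda_{r+1}=\dots=\lambda_n=1$, so that $\psi_{r,k}=\min\{r,n/k\}$. The matrix $A$ supplied by Theorem II.1 is orthogonal and can be absorbed into $P$. ∎

For Corollary II.2, let $k\asymp m'$. For $r\le\lceil k^\alpha\rceil$ we have $rk\le n$, and (2) gives

$$
r^{1-\alpha}k^{-\alpha}\le\tau_{r,k}\le r^{1-\alpha}k^{-\alpha}/(1-\alpha).
$$

For larger $r$, monotonicity gives $\tau_{r,k}\ge k^{-\alpha^2}\ge\lambda_r$. Hence $\psi_{r,k}\asymp r^{-\alpha}\min\{1,r/k^\alpha\}$ for all $r\le n$, with constants depending on $\alpha$. Summing and maximizing gives the two estimates.

Now fix $C$. The row space of every $SC$ lies in one of at most $n^{m'}$ subspaces of dimension at most $m'$. With positive probability, a random unit vector $v_1$ has squared projection at most $\delta=O(m'\log n/n)$ on all of them. Take $v_1$ as the leading eigenvector and as the first row of $A$, and let $b^T$ be the first row of $PSC$.

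If $b^Tv_1\le1/2$, the squared error is at least $1/4$. Otherwise $\|b\|\ge1/(2\sqrt\delta)$, and the squared error is at least $n^{-\alpha}(\|b\|-1)^2$, which tends to infinity with $n$. ∎

### D. Proof of Lemma III.1

Discard zero rows, and denote the remaining rows by $y_i^*$. Start from $H_0=\mu I+Z^*Z$. At step $i$, let $b_i=y_i^*H_{i-1}^{-1}y_i$. With probability $\min\{1,4b_i\}$, put $i$ in $J$ and set $H_i=H_{i-1}+y_iy_i^*/b_i$. Otherwise, set $H_i=H_{i-1}-2y_iy_i^*$. The second update occurs only when $b_i<1/4$, so every $H_i$ is positive definite.

Let $v=H_{i-1}^{-1}y_i$. By the Sherman–Morrison formula, the two updates change the inverse by $-vv^*/(2b_i)$ and $2vv^*/(1-2b_i)$, respectively. When $b_i<1/4$, the expected coefficient of $vv^*$ is

$$
-2+2\,\frac{1-4b_i}{1-2b_i}\le0 .
$$

When $b_i\ge1/4$, the coefficient is negative. Thus $\mathbb EH_i^{-1}\preceq H_0^{-1}$, and

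$$
\mathbb E|J|\le4\sum_i\mathbb Eb_i\le4\operatorname{tr}(H_0^{-1}Z^*Z).
$$

Some outcome therefore has the stated size. If $Zz$ vanishes on $J$, the final matrix $H$ satisfies $0\le z^*Hz=\mu\|z\|^2-\|Zz\|^2$. ∎

### E. Proof of Lemma III.2

Put $\kappa=5000$, $\epsilon=\kappa^{-2}$, and

$$
N=(\kappa^2\tau I+Y^TB^TBY)^{-1/2},\qquad H_t=BR^tYN,\qquad\Theta'=N\Theta N.
$$

Then $\|H_0\|_2\le1$, $\|H_0\|_F^2\le k$, $\|\Theta'\|_2\le\epsilon/k$ and $\operatorname{tr}\Theta'\le2\epsilon$.

Let $M$ be the $q\times p$ matrix with $j$-th row $\sum_lg_l^TH_{f_j-f_l}$. Let $\Pi$ project onto the orthogonal complement of $\{(u_{f_j})_{j\le q}:u\in\mathcal U\}$ in $\mathbb R^q$. By (3), if $z$ violates the conclusion, then $z'=N^{-1}z/\|N^{-1}z\|$ satisfies

$$
\|z'\|=1,\qquad\|H_0z'\|^2>1/2,\qquad\Pi Mz'=0. \tag{10}
$$

We show that, with probability at least $1/3$, no such vector exists.

**Step 1: a fixed vector.** Put $a=7200k$. Call $\zeta\in\mathbb R^p$ *admissible* if $\|H_0\zeta\|^2\ge a$ and $\zeta^T\Theta'\zeta\le a/(64q)$. We claim that every admissible $\zeta$ satisfies

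$$
\Pr\big(\|\Pi M\zeta\|^2\le qa/200\big)\le2e^{-q/20}. \tag{11}
$$

Let $v=H_0\zeta/\|H_0\zeta\|$ and $\phi(t)=v^TH_t\zeta/\|H_0\zeta\|$. Then $\phi(0)=1$ and $\frac1n\sum_t\phi(t)^2\le1/(64q)$. With $\Phi_{jl}=\phi(f_j-f_l)$ and $\gamma_l=v^Tg_l$, we can write

$$
M\zeta/\|H_0\zeta\|=\Phi\gamma+w.
$$

Here $w$ depends only on the $f_l$ and the components of the $g_l$ orthogonal to $v$. In particular, $\gamma\sim\mathcal N(0,I_q)$ is independent of $(\Phi,\Pi,w)$.

Call $j$ *good* if $\sum_{l<j}(\Phi_{jl}^2+\Phi_{lj}^2)\le1/8$. Given $f_1,\dots,f_{j-1}$, this sum has mean at most $1/32$, so $j$ is good with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, the set $J$ of good indices has size at least $q/2$, except with probability $e^{-q/8}$.

Since $\|\Phi_{JJ}-I\|_F^2\le|J|/8$, at most $|J|/2$ singular values of $\Phi_{JJ}-I$ exceed $1/2$. When $|J|\ge q/2$, it follows that $\Phi$ has at least $q/4$ singular values of size at least $1/2$. As $\Pi$ has corank at most $16k\le q/8$, the matrix $\Pi\Phi$ has at least $q/8$ such singular values.

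For a standard normal $g$, any real $b$, and $\sigma\ge1/2$,

$$
\mathbb E\,e^{-6(\sigma g+b)^2}\le(1+12\sigma^2)^{-1/2}\le1/2 .
$$

Condition on everything except $\gamma$, and apply this bound in the singular bases of $\Pi\Phi$. On the event $|J|\ge q/2$, Markov's inequality gives

$$
\Pr\nolimits_\gamma\big(\|\Pi(\Phi\gamma+w)\|^2\le q/200\big)\le e^{6q/200}\,2^{-q/8}\le e^{-q/20}.
$$

This proves (11).

**Step 2: all vectors.** Let $\nu$ be standard Gaussian measure on $\mathbb R^p$. Let $\mathcal B$ be the random set of admissible $\zeta$ with $\|\Pi M\zeta\|^2\le qa/200$. By (11) and Fubini's theorem, $\mathbb E\,\nu(\mathcal B)\le2e^{-q/20}$. Also,

$$
\mathbb E\|M\|_F^2=q\|H_0\|_F^2+q(q-1)\operatorname{tr}\Theta'\le2qk .
$$

By Markov's inequality, with probability at least $1/3$,

$$
\nu(\mathcal B)\le6e^{-8000k}\qquad\text{and}\qquad\|M\|_F^2\le6qk. \tag{12}
$$

Fix such an outcome. Again by Markov's inequality, the symmetric set

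$$
\mathcal G=\{y:\ \|H_0y\|^2\le6k,\ \ y^T\Theta'y\le12\epsilon,\ \ \|My\|^2\le36qk\}
$$

has $\nu(\mathcal G)\ge1/2$. Suppose that $z'$ satisfies (10). For $y\in\mathcal G$ and $\zeta=125\sqrt k\,z'+y$,

$$
\begin{aligned}
\|H_0\zeta\|^2&\ge(125/\sqrt2-\sqrt6)^2k\ge a,\\
\zeta^T\Theta'\zeta&\le(125+\sqrt{12})^2\epsilon\le a/(64q),\\
\|\Pi M\zeta\|^2&\le\|My\|^2\le qa/200 .
\end{aligned}
$$

Hence $125\sqrt k\,z'+\mathcal G\subseteq\mathcal B$. Since $\mathcal G$ is symmetric, every $x$ satisfies

$$
\nu(x+\mathcal G)=e^{-\|x\|^2/2}\int_{\mathcal G}\cosh(x^Ty)\,d\nu(y)\ge e^{-\|x\|^2/2}\nu(\mathcal G).
$$

Therefore $\nu(\mathcal B)\ge\frac12e^{-7813k}$, contradicting (12). ∎

### F. Proof of Theorem III.1

Write $\tau=\tau_{r,k}$. If $\tau=0$, then $\operatorname{rank}X<k$, and it suffices to take $C=I$ and select a basis of the rows of $X$. Assume $\tau>0$, and use the notation of Algorithm 1. Since $A$ is real, $\ell_\omega=\ell_{-\omega}$, so $W$, $B$ and $C$ are real.

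We have $0\preceq kW^2\preceq I$ and $\operatorname{tr}(kW^2)\le k\|A\|_F^2\le rk$. The Eckart–Young theorem and Ky Fan's maximum principle give

$$
\sum_{j>k}\sigma_j^2(WX)\le\|W(X-X_k)\|_F^2\le\frac1k\sum_{j=k+1}^{k+rk}\lambda_j\le\tau. \tag{13}
$$

This is the step that truncates the tail. With $\mu=\tau/k$, Lemma III.1 gives $|J|\le4(k+\tau/\mu)=8k$. Thus $|\Omega|\le16k$, and at most $q+16k$ samples are used.

Let $Q$ be the orthogonal projection onto $\ker(\Pi_\Omega X)$, and put $Y=XQ$. The rows of $FWY$ indexed by $J$ vanish, so Lemma III.1 gives $\|WY\|_2^2\le\tau/k$. Use this for the first $k$ singular values of $WY$, and (13) for the rest, to obtain $\|WY\|_F^2\le2\tau$.

By orthogonality of characters and $\|A\|_2\le1$, every $x$ satisfies

$$
\frac1n\sum_t\|BR^tx\|^2=\sum_{\omega\in\mathcal L}\ell_\omega|\hat x_\omega|^2\le\|Wx\|^2,
\qquad
\|(A-B)x\|^2\le\sum_{\omega\notin\mathcal L}|\hat x_\omega|^2\le k\|Wx\|^2 .
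$$

The first inequality verifies the hypotheses of Lemma III.2, and the second gives $\|(A-B)Y\|_2\le\sqrt\tau$. Hence, with probability at least $1/3$,

$$
SC_0Yz\in S\,\mathcal U\quad\Longrightarrow\quad\|AYz\|\le5001\sqrt\tau\,\|z\|. \tag{14}
$$

Fix such an outcome. For $P=AX(SCX)^+$, the spectral error is the maximum of $\|AXz\|$ over $\|z\|\le1$ with $SCXz=0$. Suppose that it exceeds $5002\sqrt\tau$ along a sequence $\beta_i\to\infty$, with maximizers $z_i$. The vectors $u_i=-\beta_i\Pi_\Omega Xz_i\in\mathcal U$ satisfy

$$
Su_i=SC_0Xz_i .
$$

The right side is bounded and $S$ is injective on $\mathcal U$, so the $u_i$ are bounded. Pass to a subsequence with $z_i\to z$ and $u_i\to u$. Then $\Pi_\Omega Xz=0$, so $Xz=Yz$ and $SC_0Yz=Su$. By (14), $\|AXz\|\le5001\sqrt\tau$, a contradiction. ∎
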